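\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Two-Party Protocol for Distributed Classification without Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties each hold part of a linearly separable dataset in $\R^d$ and want a common classifier that errs on at most an $\eps$ fraction of it. Daum\'e, Phillips, Saha and Venkatasubramanian~\cite{DPSV} proved that a deterministic protocol can find one in $O(\log(1/\eps))$ rounds with $O(d^2\log(1/\eps))$ words of communication. Their proof boosts over weighted nets, as do the other proofs we know.

We show that boosting is unnecessary. In each round one party discards the points that the other has just classified correctly, which is at least half of those that remain. The final classifier follows the classifiers of the rounds where they are unanimous, and the discarding party's own separator elsewhere. It errs exactly on the points that were never discarded. The proof is self-contained and has no weights and no potential function. It gives $\lceil\log_2(1/\eps)\rceil$ rounds with at most $8(d+1)$ points sent in each.
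\end{abstract}

\section{Introduction}

When training data is divided among several sites, communication can be the main cost of learning. The main theorem of Daum\'e et al.~\cite[Section~4]{DPSV} bounds this cost for two parties $A$ and $B$ whose joint data in $\R^d$ is linearly separable. However large the data, and however it is divided, a deterministic protocol reaches error $\eps$ in $O(\log(1/\eps))$ rounds and $O(d^2\log(1/\eps))$ words. In their protocol, \textsc{WeightedSampling}, party $A$ proposes a sequence of classifiers, each correct on its own data. Party $B$ steers these proposals by reweighting its points, and a potential function shows that almost every point of $B$ is classified correctly by \emph{most} of them.

This paper rests on the observation that \emph{one} correct proposal per point is enough. The proposals never disagree on a point of $A$. So a data point on which they disagree belongs to $B$, and $B$ can supply a separator for all of its own points without any help. Party $B$ may therefore forget a point as soon as some proposal gets it right, and the analysis reduces to halving a set $\log_2(1/\eps)$ times.

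The resulting protocol differs from \textsc{WeightedSampling}, but it has every guarantee of the original theorem. It is deterministic, sends only data points and linear classifiers, and meets the same bounds on rounds and words. Its output is a majority vote of linear classifiers and makes no error on the data of $A$.

\paragraph{Outline.}
Section~\ref{sec:background} gives the model and a classical counting bound. Section~\ref{sec:two} proves the main result, Theorem~\ref{thm:main}, using only Lemmas~\ref{lem:count} and~\ref{lem:net}, both proved in full. The material after that theorem is supplementary: a randomized variant and, in Section~\ref{sec:k}, the original weighted protocol for two or more parties.

\paragraph{Related Work.}
The model is from~\cite{DPSV0}, where the planar case is solved by a geometric pruning argument. Independently of~\cite{DPSV}, Balcan, Blum, Fine and Mansour~\cite{BBFM} obtained similar bounds by distributed boosting. Kane, Livni, Moran and Yehudayoff~\cite[Appendix~E]{KLMY} give a short deterministic version that invokes the net theorem of Haussler and Welzl~\cite{HW} and the analysis of AdaBoost. Braverman, Kol, Moran and Saxena~\cite{BKMS} discard points instead of reweighting them and use $O(d\log d\log N)$ bits. Their protocol needs a common domain of $N$ points and a container lemma for halfspaces.

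The shortest proof of the net theorem that we know is by Bourneuf, Charbit and Thomass\'e~\cite[Theorem~6]{BCT}, and our proof of Lemma~\ref{lem:net} is their argument. Thus the simplest proof of the main theorem that we can assemble from earlier work has three steps: count sign patterns, deduce that weighted nets exist, and boost. We keep the first step, need the second only without weights, and eliminate the third. Our nets guarantee only error at most $1/2$, which would give a booster no advantage to work with.

Falling back on another classifier is an old device. Schapire's original booster~\cite{Sch} consults a third hypothesis where two others disagree, and the classifier of~\cite{BKMS} also settles disagreements with locally computed halfspaces. Closest to our rule is the one-round protocol of~\cite[Section~5]{BBFM} for classes, such as parities, that are learnable in the reliable and useful sense of Rivest and Sloan~\cite{RS}. There each party uses a private predictor that may abstain, and otherwise uses the other party's hypothesis. Our contribution is to let disagreement among $A$'s proposals play the role of abstention, and to see that this makes reweighting unnecessary.

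\section{Background}
\label{sec:background}

\paragraph{Model.}
A \emph{point} is a pair $(x,y)\in\R^d\times\{-1,+1\}$. A \emph{linear classifier} is given by $(w,b)\in\R^{d+1}$. It predicts $+1$ at $x$ if $\langle w,x\rangle+b>0$, and $-1$ otherwise. Parties $A$ and $B$ hold finite sets of points $D_A$ and $D_B$, and some linear classifier is correct on all of $D=D_A\cup D_B$. They must agree on a classifier that misclassifies at most $\eps|D|$ points of $D$, where $0<\eps<1$. As in~\cite{DPSV}, this classifier need not be linear and only communication is charged. A point or a linear classifier costs $d+1$ words, and a round is one message in each direction. In asymptotic bounds, logarithms are taken to be at least $1$.

\paragraph{Counting patterns.}
We need one geometric fact, which follows from the classical recurrence for the cells of a hyperplane arrangement (see~\cite{Cov}). Given functions $f_1,\dots,f_m$, the \emph{pattern} at $u$ is the set $\{i: f_i(u)>0\}$.

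\begin{lemma}
\label{lem:count}
For every $a\ge1$, any $m$ affine functions on an $r$-dimensional real affine space have at most $a^r(1+1/a)^m$ patterns.
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$ there is one pattern. If $f_m$ is constant, it does not change the number of patterns. Otherwise $\{f_m=0\}$ is an affine space of dimension $r-1$. Each pattern of $f_1,\dots,f_{m-1}$ occupies a convex set, so if $f_m$ splits it in two, it also occurs on $\{f_m=0\}$. The total is therefore at most $(a^r+a^{r-1})(1+1/a)^{m-1}=a^r(1+1/a)^m$.
\end{proof}

\section{A Two-Party Protocol}
\label{sec:two}

Call $R\subseteq X$ a \emph{net} of $X$ if every linear classifier that is correct on $R$ misclassifies at most half of $X$. In Algorithm~\ref{alg:discard}, party $B$ keeps the set $X_t$ of its points that all proposals so far have misclassified, and asks for the next proposal to be correct on a net of that set. The classifiers $g$ and $h_t$ exist because $D$ is separable. All choices are made by a fixed rule.

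\begin{algorithm}[ht]
\caption{\textsc{Discard}}
\label{alg:discard}
\begin{algorithmic}
\STATE \textbf{Input:} $D_A$, $D_B$ and $\eps$. Let $T=\lceil\log_2(1/\eps)\rceil$ and $X_0=D_B$.
\STATE $B$ includes in its first message a linear classifier $g$ that is correct on $D_B$.
\FOR{$t=1,\dots,T$}
  \STATE $B$ sends a net $R_t$ of $X_{t-1}$ with at most $8(d+1)$ points.
  \STATE $A$ returns a linear classifier $h_t$ that is correct on $D_A\cup R_t$.
  \STATE $B$ sets $X_t=\{(x,y)\in X_{t-1}: h_t(x)\ne y\}$.
\ENDFOR
\STATE \textbf{Output:} $h(x)=h_1(x)$ if $h_1(x)=\dots=h_T(x)$, and $h(x)=g(x)$ otherwise.
\end{algorithmic}
\end{algorithm}

Equivalently, $h$ is the majority vote of $h_1,\dots,h_T$ and $T-1$ copies of $g$. Indeed, unanimous proposals hold $T$ of the $2T-1$ votes, and otherwise at least one proposal sides with $g$.

\subsection{Analysis}

We first show that $B$ always has a net to send. The idea, from~\cite{BCT}, is that without a small net a random sample would have too many patterns.

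\begin{lemma}
\label{lem:net}
Every finite set $X$ of points has a net of size at most $m=8(d+1)$.
\end{lemma}

\begin{proof}
Suppose not. For every $R\subseteq X$ with $|R|\le m$, fix a linear classifier $h_R$ that is correct on $R$ and wrong on more than half of $X$. Draw $z_1,\dots,z_m$ independently and uniformly from $X$. Call $W\subseteq\{1,\dots,m\}$ an \emph{error set} if some linear classifier is wrong on $z_i$ exactly for $i\in W$.

Fix $W$ and condition on the points $z_i$ with $i\notin W$. They form a set $R$, and $h_R$ is wrong on each remaining $z_i$ independently with probability more than $1/2$. So $W$ is an error set with probability at least $2^{-|W|}$, and the expected number of error sets is at least
\[
\sum_W 2^{-|W|}=(3/2)^m .
\]
On the other hand, writing $z_i=(x_i,y_i)$, the error set of $(w,b)$ is determined by the pattern of the $m$ functions $\langle w,x_i\rangle+b$. By Lemma~\ref{lem:count} with $a=4$, there are never more than $4^{d+1}(5/4)^m$ error sets. Hence $(6/5)^{8(d+1)}\le4^{d+1}$, which is false since $(6/5)^4>2$.
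\end{proof}

Randomness is used only to prove existence. Whether a set is a net can be decided by solving finitely many systems of linear inequalities, so $B$ can take the first small net in a fixed ordering of the subsets.

\begin{theorem}
\label{thm:main}
The deterministic two-party protocol \textsc{Discard} outputs a classifier that is correct on $D_A$ and misclassifies at most $\eps|D_B|\le\eps|D|$ points of $D$. It takes $\lceil\log_2(1/\eps)\rceil$ rounds and $O(d^2\log(1/\eps))$ words of communication.
\end{theorem}

\begin{proof}
On a point of $D_A$, all the $h_t$ are correct, so $h$ is correct. On a point of $D_B$, the classifier $g$ is correct, so $h$ is wrong only if all the $h_t$ are wrong, that is, only on $X_T$. Since $h_t$ is correct on a net of $X_{t-1}$, we have $|X_t|\le|X_{t-1}|/2$. Therefore $|X_T|\le2^{-T}|D_B|\le\eps|D_B|$.

The parties send at most $8(d+1)T$ points and $T+1$ classifiers, at $d+1$ words each.
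\end{proof}

This completes the proof of the main theorem. As in~\cite{DPSV}, party $B$ can avoid searching for a net by sending a random sample. Because $X_t$ never grows, a bad sample only wastes a round. We therefore need no union bound over the rounds, which is the source of an extra factor $\log\log(1/\eps)$ in the randomized bound of~\cite{DPSV}.

\begin{theorem}
\label{thm:rand}
Let $0<\delta<1$. Run \textsc{Discard} for $T=\lceil\log_{4/3}(1/(\eps\delta))\rceil$ rounds, where $R_t$ consists of $m=8(d+1)+4$ independent uniform draws from $X_{t-1}$ (none if it is empty). This uses $O(d^2\log(1/(\eps\delta)))$ words, and with probability at least $1-\delta$ the output misclassifies at most $\eps|D_B|$ points of $D$.
\end{theorem}

\begin{proof}
Let $p$ be the probability that $m$ draws from a nonempty set fail to form a net. A subset of a non-net is a non-net. So in the proof of Lemma~\ref{lem:net}, the draws outside $W$ form a set $R$ for which $h_R$ exists with probability at least $p$. The same count gives $p\,(3/2)^m\le4^{d+1}(5/4)^m$, and hence $p\le1/2$ (compare~\cite[Theorem~8]{BCT}). Each round thus at least halves the remaining set with conditional probability at least $1/2$. It follows that $\mathbb{E}|X_T|\le(3/4)^T|D_B|\le\eps\delta|D_B|$. The output errs only on $X_T$, and Markov's inequality finishes the proof.
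\end{proof}

\section{$k$-Party Protocol}
\label{sec:k}

If several parties jointly play $B$, none of them need know a common separator $g$, so our simplification does not apply directly. For completeness, we recover the deterministic $k$-party bound of~\cite{DPSV} by their potential argument. The case $k=2$ is \textsc{WeightedSampling} itself. Nothing in this section is new or is needed for Theorem~\ref{thm:main}.

A \emph{weighted net} of a weighted point set is a subset such that every linear classifier correct on it misclassifies at most $1/5$ of the weight. One exists with at most $m=27(d+1)$ points. Otherwise the proof of Lemma~\ref{lem:net}, with draws proportional to weight and $a=10$, would give $(6/5)^m\le10^{d+1}(11/10)^m$, whereas $(12/11)^{27}>10$.

Party $P_1$ coordinates, and the $n$ points of $P_2,\dots,P_k$ start with weight $1$. In each round, $P_1$ sends the others a linear classifier that is correct on its own data and on all points received so far. Each of them multiplies the weights of its misclassified points by $7/4$ and returns a weighted net of its data of size at most $27(d+1)$. The output is the majority vote of the classifiers sent.

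\begin{theorem}[\cite{DPSV}]
After $T=\lceil5\log_2(2/\eps)\rceil$ rounds and $O(kd^2\log(1/\eps))$ words, this protocol misclassifies at most $\eps n$ points.
\end{theorem}

\begin{proof}
The output is correct on the data of $P_1$. The total weight grows by a factor of at most $7/4$ in the first round, whose classifier precedes all nets. In each later round it grows by a factor of at most $1+\frac15\cdot\frac34=\frac{23}{20}$. A point that the vote misclassifies ends with weight at least $(7/4)^{T/2}$. Since $(23/20)/\sqrt{7/4}<0.87<2^{-1/5}$, the number of such points is at most
\[
n\,(7/4)\,(23/20)^{T-1}(7/4)^{-T/2}\le 2n\cdot2^{-T/5}\le\eps n .
\]
Each round costs $O(kd^2)$ words.
\end{proof}

\section{Conclusion}

The two-party bound of $O(d^2\log(1/\eps))$ words follows from unweighted nets and repeated halving, once $B$'s own separator is allowed to settle disagreements among $A$'s proposals. We do not know whether an equally direct argument gives $O(kd^2\log(1/\eps))$ words for $k$ parties.

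\end{document}
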